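\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amssymb,amsmath}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\set}[1]{\lbrace #1 \rbrace}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The exact threshold for universal low-rank matrix recovery\\ from Pauli measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many random Pauli measurements does it take to determine all $d\times d$ matrices of rank $r$ at once? Liu proved that $O(rd\log^6 d)$ of them satisfy the restricted isometry property (RIP). We find the threshold, including its leading constant, for ranks $r=d^{o(1)}$.

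The RIP with distortion $\delta$ holds once the number of measurements exceeds $(1+o(1))\,rd\ln d\,\log_2 d\,/\,(2h((1-\delta)^2))$, where $h(x)=x\ln x-x+1$. Nuclear-norm minimization recovers every rank-$r$ matrix from $(1+o(1))\,rd\ln d\,\log_2 d$ measurements. When $r$ is a power of two, and in particular for pure quantum states, both constants are optimal, the second even among all recovery methods. The proof shows that stabilizer codes are asymptotically the worst case. It combines an inverse theorem from additive combinatorics with a covering bound that exploits anticommutation.
\end{abstract}

\section{Introduction}

In low-rank matrix recovery, one receives $m$ linear measurements of a $d\times d$ matrix $M$ of rank $r\ll d$, and has to find $M$. A list of measurements is \textit{universal} if it works for all such $M$ simultaneously. The usual certificate is the restricted isometry property (RIP), under which $M$ can be found by minimizing the nuclear norm \cite{RFP}. Gaussian measurements have this property once $m$ is of order $rd$ \cite{CP}.

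We are concerned with random Pauli measurements, which are the ones used in compressed quantum state tomography \cite{GLFBE,Gross}. Liu \cite{Liu} proved that they satisfy the RIP when $m=O(rd\log^6 d)$; see also \cite{Aubrun} for rank one. This is still the bound quoted in a recent survey \cite{QWZ}. The commutative version of the problem, for $k$-sparse vectors in $\CC^N$, has moved further. After work of Bourgain \cite{Bourgain} and Haviv and Regev \cite{HR}, Burstein, Iosevich and Krause \cite{BIK} used entropic descent to show that $O(k\log(2k)\log(2eN/k))$ random Fourier or Hadamard rows suffice. B\l asiok et al.\ \cite{BLLMR} had obtained a lower bound of this order for Hadamard rows, by finding a subspace that the sample misses. Matrix versions of these arguments point to the order $rd\log^2 d$, and we prove an upper bound of that order as a preliminary step. Such arguments leave an unspecified constant factor between the upper and lower bounds.

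Here we close the gap. Let $d=2^n$ and
\[
H=\tfrac12 n^2\ln 2=\tfrac12\ln d\,\log_2 d .
\]
To leading order, $H$ is the logarithm of the number of $n$-qubit stabilizer states. Suppose that $m\sim\kappa\, rdH$, where $r=d^{o(1)}$ is a power of two. We show that the extreme factors by which the sampling operator changes the squared norm of a rank-$r$ matrix converge to the two roots of
\[
x\ln x-x+1=1/\kappa .
\]
This gives the RIP threshold for every distortion. We also show that universal recovery has a phase transition at $\kappa=2$. Below it, there are two perfectly distinguishable quantum states of rank $r$ that produce identical data. Above it, nuclear-norm minimization recovers all matrices of rank $r$.

The lower bounds come from stabilizer codes. Gross \cite{Gross} used stabilizer groups for a lower bound on the recovery of a fixed matrix, and we combine them with a second moment argument as in \cite{BLLMR}. Most of the work goes into showing that no other matrix behaves worse. This has two parts.

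First, we show that the \textit{large} Pauli coefficients of any matrix lie, with few exceptions, on a bounded number of slightly enlarged stabilizer groups, and that these groups must share the nuclear norm among them. Each group is one of $e^{(1+o(1))H}$ possibilities, which accounts for the constant. The input here is the inverse theorem for stabilizer states \cite{BDH,ABD,MT}, which rests on the polynomial Freiman--Ruzsa theorem \cite{GGMT}.

Second, we show that the \textit{small} coefficients do not affect the leading term. General chaining bounds charge them an error of order $H$, which is too much. We save an arbitrarily large factor through a dichotomy. Any distribution on Pauli matrices has one part supported on a small set that is easy to describe, and another part whose samples anticommute so often that they beat the matrix Khintchine inequality.

The exact threshold is an asymptotic statement about the Pauli basis. For other incoherent bases, and for ranks polynomial in $d$, we prove only the upper bound of order $rd\log^2d$. If $r$ is not a power of two, our upper and lower bounds differ by a factor of at most two.

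Section 2 states the results, section 3 proves the RIP threshold, and section 4 lists open questions. Section \ref{app-tools} proves some preliminary lemmas, and section \ref{app-rec} treats recovery.

\textbf{Notation:} We write $\norm{\cdot}_*$, $\norm{\cdot}_F$ and $\norm{\cdot}$ for the nuclear, Frobenius and operator norms, and $B_1$ for the nuclear-norm unit ball of $\CC^{d\times d}$. The positive part of a real number or Hermitian matrix $A$ is $A_+$. ``With high probability'' means with probability tending to 1 as $n\to\infty$. Constants $C$ depend at most on $\kappa$, unless they carry a subscript. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on all parameters held fixed as $n\to\infty$, but are uniform over matrices and scales.

\section{Our Results}

Label the Hermitian Pauli matrices on $n$ qubits as $P_a$, with $a\in V=\mathbb{F}_2^{2n}$. Then $P_aP_b$ is a phase times $P_{a+b}$, and $P_aP_b=(-1)^{[a,b]}P_bP_a$ for the standard symplectic form $[\cdot,\cdot]$. The coefficients $\hat X(a)=\Tr(P_aX)$ satisfy
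\[
X=\frac1d\sum_a\hat X(a)P_a,\qquad \sum_a|\hat X(a)|^2=d\norm{X}_F^2,\qquad |\hat X(a)|\le\norm{X}_* .
\]
A subspace of $V$ is \textit{isotropic} if the form vanishes on it, and \textit{Lagrangian} if it also has $d$ elements. There are $\prod_{i=1}^n(2^i+1)=e^{H+O(n)}$ Lagrangians. A \textit{stabilizer state} is a joint unit eigenvector of the Pauli matrices of some Lagrangian.

Draw $a_1,\dots,a_m$ independently and uniformly from $V$. With the normalization of \cite{Liu}, the sampling operator is
\[
(\calA(X))_i=\sqrt{d/m}\;\hat X(a_i),\qquad i=1,\dots,m .
\]
We work in the regime
\begin{equation}\label{regime}
n\to\infty,\qquad \log r=o(n),\qquad \frac{m}{rdH}\to\kappa\in(0,\infty).
\end{equation}

\subsection{RIP for Pauli Measurements}

Let $U_r=\set{X\neq0:\norm{X}_*\le\sqrt r\norm{X}_F}$. This set contains all nonzero matrices of rank at most $r$. As in \cite{Liu}, the RIP with distortion $\delta$ means that
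\[
(1-\delta)\norm{X}_F\le\norm{\calA(X)}_2\le(1+\delta)\norm{X}_F\qquad\text{for all }X\in U_r .
\]
Put $h(x)=x\ln x-x+1$, with $h(0)=1$. Let $x_+>1$ solve $h(x_+)=1/\kappa$. If $\kappa>1$, let $x_-\in(0,1)$ be the other solution, and otherwise let $x_-=0$.

\begin{thm}\label{thm-rip}
Fix $\eps>0$.
\begin{enumerate}
\item[(i)] In the regime (\ref{regime}), with high probability,
\[
x_--\eps\le\frac{\norm{\calA(X)}_2^2}{\norm{X}_F^2}\le x_++\eps\qquad\text{for all }X\in U_r .
\]
\item[(ii)] If in addition $r$ is a power of two, then with high probability this ratio is at most $x_-+\eps$ for one projector of rank $r$, and at least $x_+-\eps$ for another.
\item[(iii)] Fix $\delta\in(0,1)$, let $\log r=o(n)$, and put
\[
m_\delta=\frac{rd\,\ln d\,\log_2d}{2\,h((1-\delta)^2)} .
\]
If $m\ge(1+\eps)m_\delta$, the RIP with distortion $\delta$ holds with high probability. If $m\le(1-\eps)m_\delta$ and $r$ is a power of two, it fails with high probability, already on a matrix of rank $r$.
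\end{enumerate}
\end{thm}

For small $\delta$, the denominator of $m_\delta$ is $4\delta^2+O(\delta^3)$. For general $r$, the negative statements apply with $r$ rounded down to a power of two.

\subsection{Applications}

Given exact data $\calA(M)$, let $M^\sharp$ be any minimizer of $\norm{X}_*$ subject to $\calA(X)=\calA(M)$. Write $M=M_r+M_c$, where $M_r$ keeps the $r$ largest singular values.

\begin{prop}\label{prop-rec}
Assume (\ref{regime}) and fix $\eps>0$. If $\kappa>2$, then with high probability
\[
\norm{M^\sharp-M}_*\le\Bigl(\frac{2\kappa}{\kappa-2}+\eps\Bigr)\norm{M_c}_*\qquad\text{for all }M\in\CC^{d\times d}.
\]
If $\kappa<2$ and $r$ is a power of two, then with high probability there are density matrices $\rho,\rho'$ of rank $r$, with orthogonal ranges, such that $\calA(\rho)=\calA(\rho')$.
\end{prop}

So the convex program reaches the information-theoretic limit $rd\ln d\,\log_2d$. For $r=1$, the threshold for determining every pure state among pure states is $d\ln d\,\log_2d$, and so is the threshold for determining every pure state among all states.

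A second application concerns the channel $\Phi(\rho)=\frac1m\sum_iP_{a_i}\rho P_{a_i}$. It is called $\delta$-randomizing if $\norm{\Phi(\rho)-I/d}\le\delta/d$ for all states $\rho$. Aubrun \cite{Aubrun} showed that $O(\delta^{-2}d\log^6d)$ terms suffice. We have $d\ip{y,\Phi(xx^*)y}=\norm{\calA(xy^*)}_2^2$, and $h(1+\delta)<h(1-\delta)$ for $0<\delta<1$. Hence Theorem \ref{thm-rip} with $r=1$ places the threshold at $m=dH/h(1+\delta)$.

\section{Proof of the RIP Threshold}

\subsection{Overview}

For $f:V\to\RR$, define the sample total and its mean,
\[
N(f)=\sum_{i=1}^mf(a_i),\qquad\lambda(f)=\frac m{d^2}\sum_{a\in V}f(a).
\]
We identify sets with their indicator functions. Let $\calK=\set{X\in B_1:\norm{X}_F^2\le1/r}$. Let $\theta$ be $\ln x_+$, or $\ln x_-$ if $\kappa>1$. Our main task is to show that, for each fixed $\eps\in(0,1/8]$, with high probability
\begin{equation}\label{main}
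\theta N(|\hat X|^2)-(e^\theta-1)\lambda(|\hat X|^2)\le H+C\eps n^2\qquad\text{for all }X\in\calK .
\end{equation}

This implies part (i). Scale $X\in U_r$ so that $\norm{X}_F^2=1/r$. Then $X\in\calK$ and $\lambda(|\hat X|^2)=m/(rd)\sim\kappa H$, and the ratio in the theorem is $x=N(|\hat X|^2)/\lambda(|\hat X|^2)$. So $\theta x-(e^\theta-1)\le1/\kappa+C\eps$. Since $h(x_\pm)=1/\kappa$, this says $(x-x_\pm)\ln x_\pm\le C\eps$, and $\eps$ is arbitrary.

To organize union bounds, we call a countable family a \textit{catalogue} if it carries lengths $\ell(\cdot)\ge0$ with $\sum e^{-\ell}\le1$. Catalogues never depend on the sample. A family of $K$ objects is a catalogue with $\ell=\ln K$. An object determined by several catalogued objects can be given the sum of their lengths. A function $g$ on $V$ has at most $d^2+1$ level sets $\set{|g|>t}$, so these can be given length $\ell(g)+Cn$.

For a catalogue of subsets of $V$, with probability at least $1-2e^{-n}$,
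\begin{equation}\label{chernoff}
\theta N(E)-(e^\theta-1)\lambda(E)\le\ell(E)+n\qquad\text{for all its members $E$ and all }\theta\in\RR .
\end{equation}
Indeed, for nonempty $E$ the supremum over $\theta$ is $\lambda(E)h(N(E)/\lambda(E))$, and Chernoff's bound says that this exceeds $u$ with probability at most $2e^{-u}$. In particular, for $0<\alpha\le1$ and $\theta>0$,
\begin{equation}\label{chernoff2}
|N(E)-\lambda(E)|\le\alpha\lambda(E)+\frac{\ell(E)+n}\alpha,\qquad
N(E)\le\frac{e^\theta\lambda(E)+\ell(E)+n}\theta .
\end{equation}

The next three lemmas are preliminary, and are proved in section \ref{app-tools}. The first two hold for all $n$ and $m$, with absolute constants. An \textit{$\eta$-net on $\Gamma\subseteq V$} is a subset of $B_1$ that approximates every element of $B_1$ within $\eta$ in the seminorm $\max_{a\in\Gamma}|\hat X(a)|$.

\begin{lem}\label{lem-mw}
For each $\Gamma\subseteq V$ there is a catalogue of functions with the following property. Every $X\in B_1$ has approximants $g_0,g_1,\dots$ in it such that $|g_j-\hat X|\le2^{-j}$ on $\Gamma$ and $\sum_j4^{-j}\ell(g_j)\le Cn\ln(2|\Gamma|+2)$. For $0<\eta\le1$ there is an $\eta$-net on $\Gamma$ of size at most $\exp(C\eta^{-2}n\ln(2|\Gamma|+2))$.
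\end{lem}

\begin{lem}\label{lem-coarse}
With probability at least $1-2e^{-n}$, all $X\in B_1$ and $0<\alpha\le1/4$ satisfy
\[
|N(|\hat X|^2)-\lambda(|\hat X|^2)|\le C\alpha\lambda(|\hat X|^2)+C\alpha^{-3}n^2 .
\]
\end{lem}

This already gives the RIP for every rank when $m\ge C\delta^{-4}rd\log^2d$. In the regime (\ref{regime}), it gives
\begin{equation}\label{apriori}
N(|\hat X|^2)+\lambda(|\hat X|^2)\le Cn^2\qquad\text{for all }X\in\calK .
\end{equation}

The third lemma supplies a sparse deterministic set of labels on which approximation can be tested.

\begin{lem}\label{lem-omega}
Assume (\ref{regime}), and let $\calF$ be a family of $e^{O(n^2)}$ subsets of $V$. There is a set $\Omega\subseteq V$ such that, for every $F\in\calF$:
\begin{enumerate}
\item[(a)] $|\Omega\cap F|=O(n^2(\lambda(F)+1))$;
\item[(b)] if $j\ge0$, $\norm{D}_*\le3$ and $|\hat D|\le2^{-j}$ on $\Omega\cap F$, then $\lambda(\set{a\in F:|\hat D(a)|>3\cdot2^{-j}})=O(4^j)$.
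\end{enumerate}
\end{lem}

We now state the two key lemmas. One disposes of the small coefficients, and the other describes the large ones.

\begin{lem}\label{lem-small}
Assume (\ref{regime}). For every $\eps>0$ there is $\tau\in(0,1)$ such that, with high probability, all $X\in\calK$ satisfy
\[
|N(\phi)-\lambda(\phi)|\le\eps n^2,\qquad\text{where }\phi=\min(|\hat X|^2,\tau^2).
\]
\end{lem}

\begin{lem}\label{lem-large}
For every $\tau\in(0,1)$ there is a constant $C_\tau$ such that the following holds for all integers $k\ge C_\tau$ and all $X\in B_1$. There are subspaces $W_1,\dots,W_J$ of $V$, each containing a Lagrangian, weights $w_l\ge0$, and a set $E\subseteq V$, with
\[
J\le4/\tau,\qquad\dim W_l\le n+C_\tau k,\qquad\sum_lw_l\le1+C_\tau2^{-k/2},\qquad|E|\le C_\tau2^{-k}d .
\]
Every $a\notin E$ lies in at most one $W_l$. If it lies in $W_l$ then $|\hat X(a)|\le w_l$, and if it lies in none then $|\hat X(a)|\le\tau$.
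\end{lem}

The lower bounds rest on one more lemma.

\begin{lem}\label{lem-lower}
Let $R$ be a power of two with $\log R=o(n)$, and let $m/(RdH)\to\kappa'\in(0,\infty)$. For each isotropic subspace $W$ of size $d/R$, fix a coset $F_W$ of $W$. If $x\ge0$ and $\kappa'h(x)<1$, then with high probability $N(F_W)=\lfloor xm/(Rd)\rfloor$ for some $W$.
\end{lem}

For such a $W$, let $\Pi_W$ project onto a joint eigenspace of the $P_a$, $a\in W$. It has rank $R$, and $|\hat\Pi_W|$ equals $R$ on $W$ and $0$ elsewhere. Hence $\norm{\calA(\Pi_W)}_2^2/\norm{\Pi_W}_F^2=RdN(W)/m$. Part (ii) follows on taking $R=r$, $F_W=W$, and $x$ just inside the interval $(x_-,x_+)$.

For part (iii), observe that
\[
h((1\pm\delta)^2)=4\int_0^\delta(1\pm t)|\ln(1\pm t)|\,dt,\qquad(1-t)|\ln(1-t)|\le t\le(1+t)\ln(1+t).
\]
So $h((1-\delta)^2)\le h((1+\delta)^2)$. If $\kappa h((1-\delta)^2)>1$, then $(1-\delta)^2<x_-<x_+<(1+\delta)^2$. If $\kappa h((1-\delta)^2)<1$, then $x_-<(1-\delta)^2$. Thus (i) and (ii) settle every subsequence along which $m/(rdH)$ has a positive finite limit. If the limit is infinite, use Lemma \ref{lem-coarse}. If it is zero, Lemma \ref{lem-lower} with $\kappa'=1/2$ and $x=0$ shows that even a longer sample misses some $W$.

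\subsection{Proof of Equation (\ref{main}) (a uniform Chernoff bound)}\label{sec-main}

Take $\tau$ from Lemma \ref{lem-small}. Fix a negative power of two $\eta\le\eps\tau^2$, and put $k=\lceil\log_2(rn^2)\rceil=o(n)$. Let $\Omega$ be given by Lemma \ref{lem-omega} for the family of all subspaces of $V$. Using Lemma \ref{lem-mw}, fix an $\eta$-net $\calN$ on $V$ of size $e^{O(n^2)}$, and an $\eta$-net $\calN_W$ on $\Omega\cap W$ for each subspace $W$.

Apply Lemma \ref{lem-large}, with $\tau/2$ in place of $\tau$, to each $X'\in\calN$. Any subspace $W$ that occurs is spanned by a Lagrangian and $O(k)$ further vectors, so there are at most $e^{H+O(nk)}$ of them. Each has $\lambda(W)=2^{O(k)}$, hence $|\Omega\cap W|\le2^{O(k)}$ and $|\calN_W|\le e^{O(nk)}$. So there are at most $e^{H+o(n^2)}$ pairs $(W,Y)$ with $Y\in\calN_W$.

For each subspace $W_l$ of $X'$, choose $Y_l\in\calN_{W_l}$ approximating $X'$. Add to $E$ the points of $W_l$ where $|\hat X'-\hat Y_l|>3\eta$. By the choice of $k$ and Lemma \ref{lem-omega}(b), $\lambda(E)=O(1)$. The set $E$ is determined by $X'$, so it has length $O(n^2)$. By (\ref{chernoff2}) with $\theta=\ln n$, with high probability
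\begin{equation}\label{exceptional}
N(E)+\lambda(E)=o(n^2)\qquad\text{for every }X'\in\calN .
\end{equation}
Put $G_{l,t}=\set{a\in W_l:|\hat Y_l(a)|>t}$. By (\ref{chernoff}), with high probability all these sets satisfy
\begin{equation}\label{levels}
\theta N(G_{l,t})-(e^\theta-1)\lambda(G_{l,t})\le H+o(n^2)\qquad\text{for all }\theta\in\RR .
\end{equation}

Now take $X\in\calK$, with net point $X'\in\calN$. Put $u_l=w_l+3\eta$. As $J\le8/\tau$, for large $n$ we have
\begin{equation}\label{weights}
\sum_lu_l\le1+25\eps,\qquad\text{and}\qquad|\hat X-\hat Y_l|\le4\eta,\quad\max(|\hat X|,|\hat Y_l|)\le u_l\quad\text{on }W_l\setminus E .
\end{equation}
Outside $E$ and the $W_l$, we have $|\hat X|\le\tau$. Write $|\hat X|^2=\phi+\psi$, where $\psi=(|\hat X|^2-\tau^2)_+$, and define
\[
f=\sum_l\int_{\tau<t\le u_l}2t\,1_{G_{l,t}}\,dt .
\]
Integrating (\ref{levels}) gives
\[
\theta N(f)-(e^\theta-1)\lambda(f)\le(H+o(n^2))\sum_lu_l^2\le H+C\eps n^2 .
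\]
On $W_l\setminus E$ we have $f=(|\hat Y_l|^2-\tau^2)_+$. There $|f-\psi|\le8\eta$, and both functions vanish unless $|\hat X|\ge\tau/2$. Both also vanish outside $E$ and the $W_l$. Therefore
\[
|f-\psi|\le32\eps|\hat X|^2+(J+1)1_E .
\]
By (\ref{apriori}) and (\ref{exceptional}), replacing $f$ with $\psi$ costs at most $C\eps n^2$. Finally, $\theta\le e^\theta-1$, so Lemma \ref{lem-small} gives $\theta N(\phi)-(e^\theta-1)\lambda(\phi)\le|\theta|\eps n^2$. Adding the bounds for $\phi$ and $\psi$ proves (\ref{main}).

\subsection{Proof of Lemma \ref{lem-small} (the small coefficients)}

We need approximants that are shorter than those of Lemma \ref{lem-mw} by a large factor, and we allow them to be wrong on a small set. They come from the following covering bound, proved in the next subsection. Maurey's sampling argument alone would give it with a large constant in place of $\gamma^2$.

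\begin{lem}\label{lem-cover}
Assume (\ref{regime}) and fix $\gamma\in(0,1)$. For large $n$ there is a set $\Omega$, satisfying Lemma \ref{lem-omega}(b) for $F=V$, with the following property. For every $\zeta>0$, the convex hull $\calQ$ of $\set{\pm P_a:a\in\Omega}$ can be covered by $\exp(\gamma^2n^2\zeta^{-2}+C_\gamma n^2)$ operator-norm balls of radius $\zeta$ with Hermitian centers.
\end{lem}

\textit{Step 1: short approximants.} We construct a catalogue of matrices in which every $X\in\calK$ has approximants $Z_0,\dots,Z_{3n}$ satisfying, for large $n$ and every $j_0$,
\begin{align}
\sum_{j\ge j_0}4^{-j}\ell(Z_j)&\le(C\gamma+C_\gamma4^{-j_0})n^2,\label{short}\\
\sum_j4^{-j}\lambda(\set{|\hat X-\hat Z_j|>16\cdot2^{-j}})&\le C\gamma n^2.\label{accurate}
\end{align}
Any $X\in\calK$ can be written as $X_1-X_2+i(X_3-X_4)$ with positive semidefinite parts in $\calK$. So it is enough to treat $X\succeq0$, with 4 in place of 16.

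For $Y\succeq0$, consider the strictly convex function
\[
\Psi(Y)=\Tr Y+\tfrac23\sqrt r\,\Tr Y^{3/2}.
\]
By Cauchy--Schwarz, $\Psi(X)\le2$. Let $Y_j\succeq0$ minimize $\Psi$ subject to $|\hat Y-\hat X|\le2^{-j}$ on $\Omega$, and let $v_j=\Psi(Y_j)$. Then $0\le v_0\le v_1\le\dots\le2$. We will charge scale $j$ to the increment $v_{j+1}-v_j$, in the spirit of van Handel's interpolation method \cite{vH}.

Since $X$ satisfies the constraints strictly, Lagrange multipliers exist. That is, there is $Q=\sum_{a\in\Omega}c_aP_a$, with real $c_a$, such that $Y_j$ minimizes $\Psi(Y)-\Tr(QY)$ over all $Y\succeq0$, and $c_a(\hat X(a)-\hat Y_j(a))=2^{-j}|c_a|$ for each $a$. Comparing with $Y_{j+1}$ gives
\[
v_{j+1}-v_j\ge\Tr Q(X-Y_j)+\Tr Q(Y_{j+1}-X)\ge2^{-j-1}\sum_a|c_a| .
\]
Let $\Delta_j$ be the least positive multiple of $1/n$ that is at least $2(v_{j+1}-v_j)$. Then $Q\in2^j\Delta_j\calQ$ and $\sum_{j\le3n}\Delta_j\le8$. Moreover,
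\[
Y_j=A_+^2/r,\qquad A=Q-I .
\]
This holds because at $Y=A_+^2/r$ the gradient $\sqrt r\,Y^{1/2}-A$ is positive semidefinite and orthogonal to $Y$.

Put $z=\sqrt{\gamma\Delta_j}$. By Lemma \ref{lem-cover}, $\norm{Q-Q'}\le z$ for some $Q'$ in a fixed set of $\exp(\gamma4^j\Delta_jn^2+C_\gamma n^2)$ centers. Define
\[
Z_j=B_+^2/r,\qquad B=Q'-(1+z)I .
\]
This matrix is determined by $Q'$ and the pair $(j,\Delta_j)$, which takes $O(n^2)$ values. That proves (\ref{short}).

We have $B\preceq A$ and $\norm{A-B}\le2z$. By monotonicity of eigenvalues, $\norm{B_+}_F\le\norm{A_+}_F=\sqrt{r\Tr Y_j}\le\sqrt{2r}$. If $Ax=sx$ and $By=ty$, then $|s_+^2-t_+^2|\le(s_++t_+)|s-t|$ gives
\[
|\ip{x,(A_+^2-B_+^2)y}|\le(s_++t_+)\,|\ip{x,(A-B)y}| .
\]
Summing squares over eigenbases of $A$ and $B$, we obtain
\[
\norm{A_+^2-B_+^2}_F\le\norm{A_+(A-B)}_F+\norm{(A-B)B_+}_F\le4z\sqrt{2r}.
\]
Hence $\norm{Y_j-Z_j}_F^2\le32\gamma\Delta_j/r$, and Markov's inequality gives
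\[
\lambda(\set{|\hat Y_j-\hat Z_j|>2^{-j}})\le C4^j\gamma\Delta_jn^2 .
\]
Also $\norm{X-Y_j}_*\le3$, so $\lambda(\set{|\hat X-\hat Y_j|>3\cdot2^{-j}})=O(4^j)$ by Lemma \ref{lem-omega}(b). Summing with weights $4^{-j}$ gives $C\gamma n^2+O(n)$, which proves (\ref{accurate}).

\textit{Step 2: concentration.} Fix $0<\alpha\le1/4$, and choose $\tau\in(0,1)$ with $C_\gamma\tau^2\le\gamma$. Take $g_j$ from Lemma \ref{lem-mw} with $\Gamma=V$, and put
\[
E_j=\set{|g_j-\hat Z_j|>17\cdot2^{-j}} .
\]
This set has length at most $\ell(g_j)+\ell(Z_j)+Cn$, and is contained in the set in (\ref{accurate}). Outside it, $|\hat X-\hat Z_j|\le18\cdot2^{-j}$.

For $d^{-2}\le t\le\tau$, let $j(t)$ be the least $j$ with $18\cdot2^{-j}\le\alpha t$. Then $j(t)\le3n$ for large $n$. Also $4^{-j(t)}\le\tau^2$ and $\int_{j(t)=j}2t\,dt\le C\alpha^{-2}4^{-j}$. Define
\[
G_t=\set{|\hat Z_{j(t)}|>t},\qquad f=\int_{d^{-2}}^\tau2t\,1_{G_t}\,dt,\qquad\chi=\int_{d^{-2}}^\tau2t\,1_{E_{j(t)}}\,dt .
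\]
Outside $E_{j(t)}$, the set $G_t$ lies between $\set{|\hat X|>(1+\alpha)t}$ and $\set{|\hat X|>(1-\alpha)t}$. Therefore
\[
|f-\phi|\le4\alpha\phi+\chi+d^{-4}.
\]
Apply the first bound of (\ref{chernoff2}) to the $G_t$, and the second, with $\theta=\ln(1/\gamma)$, to the $E_j$. Integrating, and using (\ref{short}), (\ref{accurate}) and Lemma \ref{lem-mw}, we get
\[
|N(f)-\lambda(f)|\le\alpha\lambda(f)+\frac{C\gamma n^2}{\alpha^3},\qquad
\lambda(\chi)\le\frac{C\gamma n^2}{\alpha^2},\qquad
N(\chi)\le\frac{Cn^2}{\alpha^2\ln(1/\gamma)} .
\]
Together with (\ref{apriori}) and $md^{-4}\to0$, these give
\[
|N(\phi)-\lambda(\phi)|\le C\Bigl(\alpha+\frac\gamma{\alpha^3}+\frac1{\alpha^2\ln(1/\gamma)}\Bigr)n^2 .
\]
Choosing first $\alpha$ and then $\gamma$ small enough proves the lemma.

\subsection{Proof of Lemma \ref{lem-cover} (covering numbers of Pauli sums)}

Fix $t=2048/\gamma^2$ and $\eta=e^{-t^2/2}$. For a measure $\mu$ on $V$ of mass at most 1, define its \textit{bias} as
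\[
\max_{f,g:V\to[-1,1]}\ \sum_{a,b}\mu(a)\mu(b)f(a)g(b)(-1)^{[a,b]} .
\]

\textit{Step 1: large bias is carried by small sets from a short list.} This step is in the spirit of the graph container method \cite{KW}. For $\nu:V\to\RR$ with $\sum|\nu|\le1$, put $\check\nu(a)=\sum_b\nu(b)(-1)^{[a,b]}$. Let $0<s<1$. By Hoeffding's inequality and a union bound, $\check\nu$ is uniformly within $s/4$ of an average of $O(n/s^2)$ functions of the form $0$ or $\pm(-1)^{[\cdot,b]}$. Threshold the modulus of this average at $3s/4$. We get a family $\calF_s$ of $e^{O(n^2/s^2)}$ sets such that, for every such $\nu$, some $F\in\calF_s$ satisfies
\[
\set{|\check\nu|\ge s}\subseteq F\subseteq\set{|\check\nu|\ge s/2}.
\]
Call a member of $\calF_{\eta/2}\cup\calF_{\eta/8}$ a \textit{container} if it has at most $256d/\eta^2$ elements. We claim that if $\mu$ has bias greater than $\eta$, then some container has measure at least $\eta/8$.

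Take $\nu=f\mu$ for an optimal $f$, so that $\sum\mu|\check\nu|>\eta$. The corresponding $F\in\calF_{\eta/2}$ has $\mu(F)\ge\eta/2$. If $|F|\le d$ we are done. Otherwise, put $\nu_1=1_F\sgn(\check\nu)/|F|$. Then
\[
\sum\mu|\check\nu_1|\ge\sum\nu\check\nu_1=\sum\nu_1\check\nu\ge\eta/4 .
\]
So the set $F_1\in\calF_{\eta/8}$ corresponding to $\nu_1$ has measure at least $\eta/8$. By Parseval, $\sum\check\nu_1^2=d^2/|F|<d$, whence $|F_1|\le256d/\eta^2$. This proves the claim.

Let $\Omega$ be given by Lemma \ref{lem-omega} for the containers together with $V$. Each container meets $\Omega$ in $O(rn^4)=e^{o(n)}$ points. Let $Q=\sum_{a\in\Omega}c_aP_a\in\calQ$. Apply the claim repeatedly to the measure $|c_a|$, removing a container each time. We obtain a union $F$ of at most $8/\eta$ containers such that $\mu=|c|1_{V\setminus F}$ has bias at most $\eta$. There are $e^{O(n^2)}$ possible sets $F$.

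We approximate the parts of $Q$ on $F$ and off $F$ separately, by sampling. For either part, let $U_1,U_2,\dots$ be independent. Each equals $\sgn(c_a)P_a$ with probability $|c_a|$, for $a$ in that part, and is $0$ otherwise. By symmetrization, the average of $K$ samples has expected error at most
\begin{equation}\label{symm}
\frac2K\,\EE\Bigl\lVert\sum_{i\le K}\xi_iU_i\Bigr\rVert,
\end{equation}
where the $\xi_i$ are independent uniform signs.

\textit{Step 2: the part on $F$.} The matrix Khintchine inequality bounds (\ref{symm}) by $2\sqrt{2\ln(2d)/K}$. So some average of $K=\lceil32n/\zeta^2\rceil$ samples has error at most $\zeta/2$. Given $F$, each sample has $e^{o(n)}$ possible values. Hence there are at most $\exp(o(n^2)(1+\zeta^{-2}))$ such averages.

\textit{Step 3: the part off $F$.} Here we use the principle that crossing pairings contribute little when matrices fail to commute; compare \cite{BBH}. Let
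\[
b=\lceil\max(t^4e^{t^2/2},\,256/\zeta^2)\rceil,\qquad S=b^{-1/2}\sum_{i\le b}\xi_iU_i .
\]
The odd moments of $S$ vanish. In $\EE S^{2p}$, only words in which every index occurs an even number of times survive, and each such word equals $0$ or $\pm I$. At most $(2p-1)!!\binom p2b^{p-1}$ of these words use fewer than $p$ distinct indices.

Every other word defines a pairing of the $2p$ positions, and its expectation is $I$ times
\[
\sum_{y_1,\dots,y_p\in V}\ \prod_i\mu(y_i)\prod_{\set{i,i'}\text{ crossing}}(-1)^{[y_i,y_{i'}]} .
\]
If the pairing has a crossing, fix all the variables except the two involved. The bias bound then shows that the sum has modulus at most $\eta$. There are at most $4^p$ pairings without a crossing. Therefore $\EE S^{2p}$ is a scalar multiple of $I$, and the scalar is at most $4^p+(2p-1)!!\,(\eta+\binom p2/b)$. Summing the exponential series,
\[
\EE e^{tS}\preceq\Bigl(e^{2t}+\bigl(\eta+\tfrac{t^4}{8b}\bigr)e^{t^2/2}\Bigr)I\preceq e^{3t}I .
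\]

Take $q=\lceil n/t\rceil$ independent copies of $S$, with sum $S'$. Repeated use of the Golden--Thompson inequality $\Tr e^{A+B}\le\Tr(e^Ae^B)$ gives $\EE\Tr e^{\pm tS'}\le de^{3tq}$. Hence $\EE\norm{S'}\le\ln(2d)/t+3q\le4q$. With $K=qb$, the error (\ref{symm}) is thus at most $8/\sqrt b\le\zeta/2$. The number of possible averages is at most
\[
(2d^2+1)^{qb}\le\exp\bigl(1024\,n^2t^{-1}\zeta^{-2}+C_\gamma n^2\bigr)=\exp\bigl(\tfrac12\gamma^2n^2\zeta^{-2}+C_\gamma n^2\bigr).
\]
Multiplying the counts from the three steps proves the lemma.

\subsection{Proof of Lemma \ref{lem-large} (the large coefficients)}

In this subsection, implied constants depend only on $\tau$, and a set is \textit{negligible} if it has $O(2^{-k}d)$ elements. Let $\Lambda=\set{|\hat X|>\tau}$, and let $X=\sum_i\sigma_ix_iy_i^*$ be a singular value decomposition. For a vector $x$, put $\omega(x)=\frac1d\sum_a\ip{x,P_ax}^4$. We use the following inverse theorem.

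\begin{thm}[Theorem 22 and Proposition 12 of \cite{BDH}; see also \cite{ABD,MT}]\label{thm-inverse}
There is an absolute constant $c>0$ such that every unit vector $x\in\CC^d$ satisfies $|\ip{s,x}|\ge c\,\omega(x)^{112}$ for some stabilizer state $s$.
\end{thm}

By homogeneity, the same conclusion holds when $\norm{x}_2\le1$.

\textit{Step 1: a cover by many cosets.} We claim that, up to a negligible set, $\Lambda$ is covered by at most $K=2^{O(k)}$ cosets of Lagrangians. For vectors $x,y$,
\[
|\ip{y,P_ax}|^2=\frac1d\sum_b(-1)^{[a,b]}\ip{x,P_bx}\ip{y,P_by}.
\]
Parseval and Cauchy--Schwarz give $\frac1d\sum_a|\ip{y,P_ax}|^4\le\sqrt{\omega(x)\omega(y)}$. Also $\omega(y)\le1$ for unit $y$.

Put $\beta=c\,2^{-224k}$. For each of the at most $2^k$ indices with $\sigma_i>2^{-k}$, decompose $x_i$ greedily (compare \cite{AD}). As long as the remainder has overlap greater than $\beta$ with a stabilizer state, subtract its projection onto that state. Each step lowers the squared norm by more than $\beta^2$. So $x_i$ is a combination of at most $\beta^{-2}$ stabilizer states, with coefficients of modulus at most 1, plus a remainder $x_i'$. By Theorem \ref{thm-inverse}, $\omega(x_i')\le2^{-2k}$.

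Let $D_1=\sum_{\sigma_i>2^{-k}}\sigma_ix_i'y_i^*$ and $D_2=\sum_{\sigma_i\le2^{-k}}\sigma_ix_iy_i^*$. Both satisfy $\frac1d\sum_a|\hat D(a)|^4\le2^{-k}$. For $D_1$ this follows by convexity, and for $D_2$ from $\norm{D_2}_F^2\le2^{-k}$ and $|\hat D_2|\le1$. So $\set{|\hat D_1+\hat D_2|>\tau/2}$ is negligible.

At any other point $a\in\Lambda$, we have $|\ip{y_i,P_as}|>\tau\beta^2/2$ for one of at most $2^k\beta^{-2}$ pairs $(y_i,s)$. This modulus is constant on the cosets of the Lagrangian of $s$, and its square sums to $d$ over $V$. So each pair contributes at most $4\tau^{-2}\beta^{-4}$ cosets, which proves the claim.

\textit{Step 2: truncation in a stabilizer basis.} A Lagrangian $L$ has a joint eigenbasis $(e_v)_{v\in V/L}$ in which $P_ae_v$ is a phase times $e_{v+a}$. Put
\[
p(v)=\sum_i\sigma_i|\ip{e_v,x_i}|^2,\qquad q(v)=\sum_i\sigma_i|\ip{e_v,y_i}|^2 .
\]
Both sum to at most 1. For an integer $s\ge1$, let $T=\set{v:\max(p(v),q(v))>2^{-s}}$, so that $|T|\le2^{s+1}$. Let $\Pi$ project onto the span of the $e_v$ with $v\in T$, and set $X_{L,s}=\Pi X\Pi$. We need three facts.
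\begin{enumerate}
\item[(T1)] For each coset $u$ of $L$, \ $\sum_{a\in u}|\hat X(a)-\hat X_{L,s}(a)|^2\le2^{1-s}d$.
\item[(T2)] If $L_1,\dots,L_J$ meet pairwise in at most $2^{-4s}d$ points, then $\sum_l\norm{X_{L_l,s}}_*\le1+2^{1-s}J$.
\item[(T3)] The span of $L$ and $\set{|\hat X_{L,s}|>\tau/2}$ has dimension at most $n+16(s+1)/\tau^2$.
\end{enumerate}

For (T1), the matrices $P_a/\sqrt d$ with $a\in u$ form an orthonormal basis of the matrices supported on the entries $(v,v+u)$. So the left side is $d$ times the sum of $|\ip{e_v,Xe_{v+u}}|^2$ over those $v$ with $v\notin T$ or $v+u\notin T$. Each term is at most $p(v)q(v+u)$, so each of the two cases contributes at most $2^{-s}$.

For (T2), basis vectors $e,e'$ of Lagrangians $L,L'$ satisfy
\[
|\ip{e,e'}|^2=\frac1d\sum_a\ip{e,P_ae}\ip{e',P_ae'}\le|L\cap L'|/d .
\]
So the projectors obey $\norm{\Pi_l\Pi_{l'}}\le\norm{\Pi_l\Pi_{l'}}_F\le2^{1-s}$ for $l\ne l'$. The norm of $\sum_l\Pi_l$ equals that of the block matrix $(\Pi_l\Pi_{l'})$, so it is at most $1+2^{1-s}J$. By Cauchy--Schwarz, $\sum_l\norm{\Pi_lx_i}_2\norm{\Pi_ly_i}_2\le\norm{\sum_l\Pi_l}$. Now sum over $i$ with weights $\sigma_i$.

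Fact (T3) is a relative of Chang's lemma \cite{Chang}. Suppose that $b_1,\dots,b_D$ lie in the given set and are linearly independent modulo $L$. For suitable phases $c_i$,
\[
\tau D/2\le\Tr\Bigl(X_{L,s}\sum_ic_iP_{b_i}\Bigr)\le\Bigl\lVert\Pi\sum_ic_iP_{b_i}\Pi\Bigr\rVert\le\norm{G}.
\]
Here $G$ is the adjacency matrix of the graph on $T$ that joins $v$ to $v+b_i$, and the last step is entrywise domination. A closed walk in this graph uses each $b_i$ an even number of times. With $j=s+1$, it follows that $\norm{G}^{2j}\le\Tr G^{2j}\le|T|(2jD)^j\le(4jD)^j$. Hence $D\le16j/\tau^2$.

\textit{Step 3: a cover by few subspaces.} Choose $s=O(k)$ with $2^s\ge2^kK$. If a coset from Step 1 belongs to a Lagrangian $L$ with $\norm{X_{L,s}}_*\le\tau/2$, then by (T1) it contains $O(2^{-s}d)$ points of $\Lambda$. We discard all such cosets, losing a negligible part of $\Lambda$.

Among the Lagrangians of the remaining cosets, take a maximal family $L_1,\dots,L_J$ meeting pairwise in at most $2^{-4s}d$ points. By (T2), $J\tau/2\le1+2^{1-s}J$, so $J\le4/\tau$ for large $k$. By maximality, each remaining coset is covered by at most $2^{4s}$ cosets of some $L_l$. This makes at most $2^{5s}$ cosets in all.

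On each of them, (T1) shows that $|\hat X-\hat X_{L_l,6s}|>\tau/2$ at only $O(2^{-6s}d)$ points. So, up to a negligible set, $\Lambda$ lies in the union of the sets $\set{|\hat X_{L_l,6s}|>\tau/2}$. By (T3), these lie in subspaces $W_l\supseteq L_l$ of dimension $n+O(k)$.

\textit{Step 4: separation and weights.} Start afresh with an integer $s$ such that $k\le s=O(k)$ and all $\dim W_l\le n+s$. If two of the subspaces share more than $2^{-12s}d$ points, replace them by their sum, which has dimension at most $n+14s$, and replace $s$ by $14s$. This happens fewer than $J$ times, so at the end we still have $s=O(k)$. The pairwise intersections are now negligible.

Choose a Lagrangian $L_l$ inside each final $W_l$, and put
\[
w_l=\norm{X_{L_l,3s}}_*+2^{-s/2}.
\]
By (T2), $\sum_lw_l\le1+O(2^{-k/2})$. Each $W_l$ consists of at most $2^s$ cosets of $L_l$. So (T1) shows that $|\hat X|>w_l$ at no more than $2^{1-s}d$ points of $W_l$. Taking $E$ to be the union of all the negligible sets above proves the lemma.

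\subsection{Proof of Lemma \ref{lem-lower} (stabilizer codes attain the bounds)}

Every Lagrangian is spanned by an isotropic subspace of size $d/R$ and $\log_2R$ further vectors. So there are at least $e^{H-o(n^2)}$ such subspaces $W$. Let $t=\lceil\sqrt n\rceil$. For a given $W$, at most $d^{3t}$ subspaces $W'$ of the same size satisfy $|W\cap W'|>2^{-t}|W|$. Indeed, $W'$ is specified by $t$ linear functionals on $W$ and $t$ further vectors. Greedy selection therefore gives a family of $K\ge e^{H-o(n^2)}$ subspaces whose cosets $F_W$ overlap pairwise in at most a fraction $2^{-t}$ of their points.

A sample falls in $F_W$ with probability $p=1/(Rd)$. Put $\mu=mp\sim\kappa'H$ and $u=\lfloor x\mu\rfloor$. Since $u^2/m$, $up$ and $mp^2$ tend to 0,
\[
\pi:=\Pr[N(F_W)=u]=(1+o(1))\,e^{-\mu}\mu^u/u!=\exp(-\kappa'h(x)H+o(n^2)).
\]
Thus $K\pi\to\infty$. Two cosets in our family intersect in a set of probability $q\le2^{-t}p$. Summing over the number $c$ of samples in the intersection, the probability that both receive exactly $u$ samples is at most
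\[
\sum_{c=0}^u\frac{(mq)^c\mu^{2u-2c}}{c!\,((u-c)!)^2}\,(1-2p+q)^{m-2u}
\le(1+o(1))\,\frac{e^{-2\mu}\mu^{2u}}{(u!)^2}\,e^{mqu^2/\mu^2}=(1+o(1))\pi^2 ,
\]
because $mq\to0$. By Chebyshev's inequality, the probability that no coset in the family receives exactly $u$ samples is at most $1/(K\pi)+o(1)$. This proves the lemma.

\section{Outlook}

For ranks $d^{o(1)}$ that are powers of two, we have found that random Pauli measurements become universal at the moment when they handle all stabilizer codes. For $r=2^k$ with $k$ proportional to $n$, counting codes suggests that $H$ should be replaced by $\frac12(n-k)(n+3k)\ln2$. Our proof does not reach this range, because it needs the sets in Lemmas \ref{lem-large} and \ref{lem-cover} to contain only $d^{o(1)}$ test labels.

The exact constants for ranks that are not powers of two also remain open. Finally, our argument gives a very slow rate of convergence. For experiments on a modest number of qubits, it would be useful to know the width of the transition.

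\appendix

\section*{Supplementary material}

\section{Proofs of the Preliminary Lemmas}\label{app-tools}

Lemma \ref{lem-mw} uses matrix multiplicative weights, as in the online learning of quantum states \cite{ACHKN}. Lemma \ref{lem-coarse} uses level sets, as in \cite{Bourgain,HR}. Together they play the role that entropic descent plays for vectors in \cite{BIK}.

\subsection{Proof of Lemma \ref{lem-mw} (approximation at all scales)}

First let $X\succeq0$. Pass to dimension $d+1$, with the density matrix $\rho=X\oplus(1-\Tr X)$ and with $P_a$ replaced by $P_a\oplus0$. We maintain a Hermitian matrix $Q$, initially 0, and the state $\sigma=e^Q/\Tr e^Q$. The procedure runs in phases $j=0,1,\dots$. In phase $j$, as long as some $a\in\Gamma$ has $|\Tr P_a(\rho-\sigma)|>2^{-j}$, add $\beta P_a$ to $Q$, where $\beta=2^{-j}\sgn\Tr P_a(\rho-\sigma)$. When the phase ends, set $g_j(a)=\Tr(P_a\sigma)$.

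The potential $\ln\Tr e^Q-\Tr(\rho Q)$ is nonnegative and starts at $\ln(d+1)$. By the Golden--Thompson inequality and Hoeffding's lemma, an update changes it by at most
\[
\ln\Tr(\sigma e^{\beta P_a})-\beta\Tr(\rho P_a)\le\beta\Tr P_a(\sigma-\rho)+\beta^2/2\le-4^{-j}/2 .
\]
So if phase $j$ has $K_j$ updates, then $\sum_j4^{-j}K_j\le2\ln(d+1)$.

We describe $g_j$ by listing the signed labels used, with a symbol between phases and a stop symbol at the end. This is a prefix-free code over $2|\Gamma|+2$ letters. By Kraft's inequality we may take
\[
\ell(g_j)\le\Bigl(j+1+\sum_{i\le j}K_i\Bigr)\ln(2|\Gamma|+2).
\]
Summing with weights $4^{-j}$ gives the required bound. A general $X\in B_1$ is a combination of four positive semidefinite elements of $B_1$, with coefficients $\pm1,\pm i$, and we combine their approximants of index $j+2$.

Finally, at most $\exp(C4^jn\ln(2|\Gamma|+2))$ functions can occur as $g_j$. Choosing one matrix of $B_1$ for each gives a $2^{1-j}$-net on $\Gamma$.

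\subsection{Proof of Lemma \ref{lem-coarse} (the order of magnitude)}

Take $g_j$ from Lemma \ref{lem-mw} with $\Gamma=V$. For $0<t\le1$, let $j(t)$ be the least $j$ with $2^{-j}\le\alpha t$. Put $G_t=\set{|g_{j(t)}|>t}$ and $f=\int_0^12t\,1_{G_t}\,dt$. Then
\[
(1-\alpha)^2f\le|\hat X|^2\le(1+\alpha)^2f .
\]
Since $\int_{j(t)=j}2t\,dt\le4^{1-j}\alpha^{-2}$, integrating (\ref{chernoff2}) gives $|N(f)-\lambda(f)|\le\alpha\lambda(f)+C\alpha^{-3}n^2$. The lemma follows.

These two proofs use only that the $P_a$ are Hermitian contractions. By treating real and imaginary parts separately, they apply to any orthonormal basis whose elements have operator norm at most $K/\sqrt d$. In that setting they give the RIP for $m\ge C\delta^{-4}K^2rd\log^2d$.

\subsection{Proof of Lemma \ref{lem-omega} (a sparse test set)}

Form a catalogue from the sets $F\in\calF$, with length $O(n^2)$, and the sets
\[
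E=\set{a\in F:|\hat D'(a)|>2^{1-j}},
\]
with length $O(4^jn^2)$. Here $j\ge0$, and $D'/3$ ranges over a $(2^{-j}/3)$-net on $V$. Fix one sample of size $mn^2$ that satisfies (\ref{chernoff}) for this catalogue, with $n^2\lambda$ in place of $\lambda$. Let $\Omega$ be its set of labels. Taking $\theta=1$ gives (a).

For (b), choose $D'$ with $|\hat D-\hat D'|\le2^{-j}$ on $V$. The corresponding $E$ contains the set in question, and does not meet $\Omega$. Letting $\theta\to-\infty$ gives $n^2\lambda(E)=O(4^jn^2)$.

\section{Proof of Proposition \ref{prop-rec} (the threshold for universal recovery)}\label{app-rec}

Suppose $\kappa>2$. Fix a small $\eps>0$, and assume the events of section \ref{sec-main} and of Theorem \ref{thm-rip}(i). Let $\calA(X)=0$ and $\norm{X}_*=1$. We will show that
\begin{equation}\label{nsp}
\norm{X_r}_*\le1/\kappa+C\sqrt\eps .
\end{equation}
Since $x_->0$, we have $X\notin U_r$, and hence $X\in\calK$. So the notation of section \ref{sec-main} applies. Write $X=S+B$, where $S$ keeps the Pauli coefficients of modulus at most $2\tau$ and $B$ keeps the rest.

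As $N(\phi)=0$, Lemma \ref{lem-small} gives $\frac md\norm{S}_F^2\le4\lambda(\phi)\le4\eps n^2$. Thus $\norm{S}_F^2\le C\eps/r$.

By (\ref{weights}), $\hat X$ has no zeros on $G_{l,\tau}\setminus E$. So $N(G_{l,\tau})\le N(E)=o(n^2)$, and (\ref{levels}) with $\theta=\ln\eps$ gives $(1-\eps)\lambda(G_{l,\tau})\le H+o(n^2)$. Every label in the support of $\hat B$ lies either in $E$, or in some $G_{l,\tau}\setminus E$, where $|\hat X|\le u_l$. Therefore
\[
\norm{B}\le\frac1d\sum_a|\hat B(a)|\le\frac dm\Bigl(\lambda(E)+\sum_lu_l\,\lambda(G_{l,\tau})\Bigr)\le\frac{1+C\eps}{\kappa r}.
\]
The sum of the $r$ largest singular values is a norm, so $\norm{X_r}_*\le r\norm{B}+\sqrt r\norm{S}_F$. This proves (\ref{nsp}).

We finish with the standard null space argument \cite{OMFH}. Let $Z=M^\sharp-M$, so that $\calA(Z)=0$. Mirsky's inequality for singular values gives
\[
\norm{M}_*\ge\norm{M+Z}_*\ge\sum_i|\sigma_i(M)-\sigma_i(Z)|\ge\norm{M_r}_*-\norm{Z_r}_*+\norm{Z_c}_*-\norm{M_c}_* .
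\]
Hence $\norm{Z}_*-2\norm{Z_r}_*\le2\norm{M_c}_*$. By (\ref{nsp}), $(1-2/\kappa-C\sqrt\eps)\norm{Z}_*\le2\norm{M_c}_*$. Since $\eps$ is arbitrary, the first claim follows.

Now suppose that $\kappa<2$ and $r$ is a power of two. Put $R=2r$, so that $\kappa'=\kappa/2<1$. For each isotropic $W$ of size $d/R$, choose $b\notin W$ such that $P_b$ commutes with all $P_a$, $a\in W$. This is possible because $W$ is not Lagrangian. Set $F_W=b+W$. By Lemma \ref{lem-lower} with $x=0$, with high probability the sample misses some $F_W$.

The Pauli coefficients of $P_b\Pi_W$ are supported on $F_W$, so $\calA(P_b\Pi_W)=0$. This matrix is Hermitian and traceless, and its square is $\Pi_W$. So it is the difference of two mutually orthogonal projectors of rank $r$. Dividing them by $r$ gives $\rho$ and $\rho'$.

\end{document}
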